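# A Lindeberg Condition Decides When Neural Networks Learn a Linear Model First

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early in training, neural networks often behave like linear models. Hu, Xiao, Adlam and Pennington proved this for two-layer networks on inputs generated from independent subgaussian coordinates, and observed it for deep networks on images. In this work, we determine exactly which distributions of normalized inputs have this property, for fully-connected networks of any fixed depth. For tanh and erf networks, a single Lindeberg condition on the one-dimensional marginals of the data is necessary and sufficient. It accounts at once for the distribution, the sample size and the width, and it lets the width grow arbitrarily slowly when the marginals have $2+\epsilon$ bounded moments. ReLU networks need concentration of quadratic forms in addition, and we prove that this is also necessary. On clustered data, we show that a wide enough tanh network is a linear function plus a local correction carried by the clusters. The main technical step shows that, on arbitrary data, the finite-width Neural Tangent Kernel (NTK) acts on each fixed function like its infinite-width limit, with an error far below its entrywise fluctuations.

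## 1 Introduction

Neural networks can fit random labels, and yet they generalize on natural data (Zhang et al., 2017). A popular explanation is that gradient descent finds simple functions before complicated ones. Nakkiran et al. (2019) made this concrete with experiments in which the early progress of a network is explained by a linear classifier.

Hu et al. (2020) turned the observation into a theorem. They considered a two-layer network whose $d$-dimensional inputs are linear images of independent subgaussian coordinates. If the sample size $n$ and the width $m$ are at least $d^{1+\alpha}$, then training the first layer is initially indistinguishable from training an explicit linear model. With $m\gtrsim d^{2+\alpha}$, a similar statement holds for both layers. Their experiments show the same behavior for deep networks on images, far outside these hypotheses. This leaves open which property of the data is responsible.

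We answer this question for fully-connected networks of any depth. Suppose for now that $\|x\|^2=d$, that $\|\mathbb E xx^\top\|=O(1)$, and that the activation is tanh. We prove that the network follows the linear model on every task **if and only if**

$$\sup_{\|u\|=1}\ \mathbb E\Big[\langle u,x\rangle^2\,\mathbf 1\{\langle u,x\rangle^2>\epsilon\min(m,d)\}\Big]\to0\qquad\text{for every }\epsilon>0 .$$

This is Lindeberg's condition from the central limit theorem, required uniformly over directions. Independence of the coordinates plays no role. The equivalence holds for any diverging width when the first layer is trained, and for $m/d\to\infty$ when all layers are trained. A version for data of low effective dimension covers training of all layers in the standard parameterization, at any diverging width $m\le d$.

The answer depends on the activation. For ReLU, quadratic forms of the input must also concentrate, and there are isotropic subgaussian data on which tanh networks start out linear while ReLU networks do not. We also describe what is learned when the data contain clusters.

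The main difficulty is one of precision. The relevant eigenvalues of the NTK have size $1/d$, while its entries fluctuate by $1/\sqrt m$. Hu et al. overcome this with a spectral norm bound. We use instead that the kernel only needs to be accurate on the deterministic residuals of a reference trajectory. A Hermite expansion in the first-layer preactivations then upgrades the classical pointwise convergence of the NTK to the required accuracy, on any data.

**Related work.** The linearization of inner-product kernel matrices goes back to El Karoui (2010), under independence or concentration assumptions. Related results treat random features (Louart et al., 2018), deep networks on nearly orthogonal inputs (Fan and Wang, 2020), and higher polynomial degrees on the sphere (Ghorbani et al., 2021). Power series for network kernels were developed by Daniely et al. (2016) and Murray et al. (2023). Linear stages of learning on Gaussian inputs also appear in Ba et al. (2022) and Zhou et al. (2026).

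These works give sufficient conditions, and we know of no earlier characterization of the data that admit a linear phase. The nearest analogue is due to Yaskov (2016), who related the Marchenko–Pastur law to concentration of quadratic forms.

General lazy-training bounds (Chizat et al., 2019; Boix-Adserà and Littwin, 2023) apply to any data. They reach times of order $\sqrt m$, so they would require $m\gg d^2$ here.

**Paper organization.** Section 2 fixes notation. Section 3 states the characterization, sketches its proof and gives examples. Section 4 treats clustered data and test data, and Section 5 concludes. The appendices contain the full proofs.

## 2 Preliminaries

**Notation.** We let $d\to\infty$. The depth and the activation are fixed, and everything else may depend on $d$. The symbols $O(\cdot)$ and $\lesssim$ hide constants independent of $d$, and $O_P,o_P$ are the corresponding notions in probability. We write $Z$ for a standard normal variable and $\xi$ for a standard normal vector in $\mathbb R^m$.

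From now on inputs are unit vectors. Their law $\mu$ is an **arbitrary** probability measure on the unit sphere of $\mathbb R^d$, for instance the empirical measure of a dataset. Let $\Sigma=\mathbb E_\mu xx^\top$, and let $\lambda$ satisfy

$$\|\Sigma\|\le\lambda,\qquad\lambda\to0 .$$

The main case is $\lambda=\|\Sigma\|$, when $1/\lambda$ is the effective dimension of the data. In the setting of Hu et al., $\lambda\asymp1/d$.

Norms and inner products of functions are those of $L^2(\mu)$. For matrices and operators, $\|\cdot\|$ is the operator norm. We write $\rho=\langle x,x'\rangle$ and identify a kernel with its integral operator on $L^2(\mu)$.

A *task* is a deterministic loss $\ell(u,x)$ such that $\partial_u\ell$ is $C_0$-Lipschitz in $u$ and $\|\partial_u\ell(0,\cdot)\|\le C_0$, for some $C_0$ independent of $d$. Examples are the logistic loss and the squared loss $\frac12(u-y(x))^2$ with $\|y\|=O(1)$. The *residual* of a predictor $f$ is $r(x)=-\partial_u\ell(f(x),x)$.

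**Recap of the NTK (Jacot et al., 2018).** The Jacobian $J(\theta)$ of a model $f(x;\theta)$ maps a parameter direction $\Delta$ to the function $\langle\nabla_\theta f(\cdot;\theta),\Delta\rangle$. Gradient descent (GD) on $\mathbb E_\mu\ell(f(x;\theta),x)$ reads

$$\theta_{t+1}=\theta_t+\eta J(\theta_t)^*r_t .$$

The NTK at initialization is $\Theta=J(\theta_0)J(\theta_0)^*$. For a kernel $K$, the *kernel model* is defined by $f_0^K=0$ and $f^K_{t+1}=f^K_t+\eta Kr^K_t$, where $r_t^K$ is the residual of $f_t^K$.

## 3 Deep Fully-Connected Networks

We study networks with $L\ge1$ hidden layers of width $m\to\infty$:

$$z_1=W_1x,\qquad h_l=\phi(z_l),\qquad z_{l+1}=W_{l+1}h_l/\sqrt m\quad(1\le l\le L).$$

The output $z_{L+1}$ is a scalar, and all weights start i.i.d. $\mathcal N(0,1)$. As in Chizat et al. (2019), we subtract the initial output, so the predictor $f_t$ at step $t$ satisfies $f_0=0$. We run GD with learning rate $\eta$ for $W_1$ and $\gamma\eta$ for the other layers.

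**Assumption 3.1 (activation function).** $\phi$ is Lipschitz, not affine, and continuously differentiable outside a finite set. On that set $\phi'$ is given arbitrary fixed values.

Set $\kappa_0(\rho)=\rho$ and $q_l=\kappa_{l-1}(1)$. Let $(Z_l,Z_l')$ be centered Gaussian with variances $q_l$ and covariance $\kappa_{l-1}(\rho)$, and define

$$\kappa_l(\rho)=\mathbb E\,\phi(Z_l)\phi(Z_l'),\qquad \beta_l(\rho)=\prod_{k=l}^L\mathbb E\,\phi'(Z_k)\phi'(Z_k'),\qquad\beta_{L+1}=1 .$$

All $q_l$ are positive. We call $\phi$ *centered* if $\mathbb E\phi(\sqrt{q_l}Z)=0$ for $l\le L$. Odd activations are centered. So is any activation, such as ReLU, once it is shifted and scaled so that $\mathbb E\phi(Z)=0$ and $\mathbb E\phi(Z)^2=1$.

**Assumption 3.2 (learning rates).** We have $0<\eta=O(1/\lambda)$ and $\gamma\in[0,1]$, and one of the following holds:

(i) $\gamma=O(\lambda)$;

(ii) $\phi$ is centered and $\gamma=o(m\lambda)$.

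In both cases $\gamma=o(m\lambda)$. The assumption covers the following ways of training. In the standard parameterization, inputs have norm $\sqrt d$, weights have variance one over the fan-in, and all layers share a learning rate.

| Training | $\gamma$ | Requirement |
|---|---|---|
| First layer only | $0$ | none |
| All layers, NTK parameterization | $1$ | $\phi$ centered and $m\lambda\to\infty$ |
| All layers, standard parameterization, $m\le d$ | $m/d$ | $\phi$ centered and $d\lambda\to\infty$, or any $\phi$ and $m=O(d\lambda)$ |

### 3.1 The Linear Model

The infinite-width NTK is

$$K(\rho)=\rho\,\beta_1(\rho)+\gamma\sum_{l=2}^{L+1}\beta_l(\rho)\kappa_{l-1}(\rho)=\sum_{j\ge0}a_j\rho^j. \tag{1}$$

Hermite expansion shows that $\kappa_l$ and $\beta_l$ are power series with nonnegative summable coefficients. This has the following consequences.

- We have $a_j\ge0$, $\sum_ja_j=O(1)$ and $a_0=O(\lambda)$. In case (ii), $a_0=0$.
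- Since $\phi$ is not affine, $\beta_1$ is not constant. Hence $a_j\gtrsim1$ for some fixed $j\ge2$.
- If $\phi$ is monotone, then $a_1\gtrsim1$.
- If $\phi$ is odd, then $a_2=0$. For ReLU, centered or not, $a_2\gtrsim1$.

Let $f^{\rm lin}_t$ be the linear model with features

$$\psi(x)=\begin{bmatrix}\sqrt{a_1}\,x\\ \sqrt{a_0+a_2\operatorname{Tr}\Sigma^2}\end{bmatrix},$$

trained from zero by GD with learning rate $\eta$. It is the kernel model of $K^{\rm lin}=a_0+a_2\operatorname{Tr}\Sigma^2+a_1\rho$. For $L=1$ and $\gamma=0$, it is exactly the first-layer model of Hu et al.

We say that the network **has a linear phase** if, for every task and every constant $T$,

$$\max_{t:\ \eta t\le T/\lambda}\|f_t-f^{\rm lin}_t\|=o_P(1).$$

The horizon $T/\lambda$ is the time scale on which the linear model fits the principal components with variance of order $\lambda$.

### 3.2 The Characterization

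Define

$$c_\mu(\epsilon)=\sup_{\|u\|=1}\mu\{|\langle u,x\rangle|>\epsilon\},\qquad V_\mu=\sup_{\|A\|_F=1}\operatorname{Var}_\mu(x^\top Ax).$$

We use three conditions.

- **(L)** For every $\epsilon>0$, $\ c_\mu(\epsilon)=o(\lambda)$.
- **(Q)** $a_2V_\mu=o(\lambda)$.
- **(W)** For every $\epsilon>0$, $\ \sup_{\|u\|=1}\mathbb E_\mu\big[\langle u,x\rangle^2\mathbf 1\{\langle u,x\rangle^2>\epsilon m\lambda\}\big]=o(\lambda)$.

Condition (L) forbids clusters: no cone of fixed aperture may carry mass of order $\lambda$. Condition (Q) is vacuous for odd activations. Condition (W) compares the width with the tails of the data, and holds for every $\mu$ once $m\lambda\to\infty$.

**Theorem 3.1 (main theorem).** *Let Assumptions 3.1 and 3.2 hold.*

1. *Under (W), the network has a linear phase if and only if (L) and (Q) hold.*
2. *If $\phi$ is bounded and monotone, then (W) is necessary for a linear phase.*

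*In particular, a tanh or erf network has a linear phase if and only if*

$$\sup_{\|u\|=1}\mathbb E_\mu\big[\langle u,x\rangle^2\mathbf 1\{\langle u,x\rangle^2>\epsilon\min(1,m\lambda)\}\big]=o(\lambda)\qquad\text{for every }\epsilon>0. \tag{2}$$

Markov's inequality gives a convenient special case.

**Corollary 3.2 (data with $2+\epsilon$ moments).** *In the setting of Theorem 3.1, let $\phi$ be odd. Suppose that $\sup_{\|u\|=1}\mathbb E_\mu|\langle u,x\rangle|^p\lesssim\lambda^{p/2}$ for some fixed $p>2$. Then the network has a linear phase.*

#### 3.2.1 Proof Sketch of Theorem 3.1

We compare both the network and the linear model with the kernel model of (1).

**Proposition 3.3.** *Under Assumptions 3.1 and 3.2 and condition (W), for every task and every $T$,*
$$\max_{\eta t\le T/\lambda}\|f_t-f^K_t\|=o_P(1).$$

The central estimate is $\|(\Theta-K)r\|=o_P(\lambda)$ for each deterministic $r$ of unit norm. To evaluate $(\Theta r)(x)$, we condition on $W_1x$ and on the upper layers. A variance inequality for averages over the data gains a factor $\lambda$ in the remaining fluctuations. The conditional mean of $\Theta(x,x')$ is a random power series in $\rho$, and pointwise convergence of the NTK forces its coefficients to converge. Each positive power of $\rho$ has operator norm at most $\lambda$, which yields the required precision. Condition (W) then keeps the Jacobian nearly constant during training.

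**Proposition 3.4.** *We have $\max_{\eta t\le T/\lambda}\|f^K_t-f^{\rm lin}_t\|\to0$ for every task and every $T$ if and only if (L) and (Q) hold.*

Here (L) controls all powers $\rho^j$ with $j\ge3$, and (Q) controls $\rho^2$. Since $a_j\ge0$, different powers cannot cancel, and this gives the converse.

**Remark 3.5.** For the squared loss and $\eta\le1/K(1)$, Proposition 3.4 does not need $a_0=O(\lambda)$. So (L) and (Q) also characterize the linear phase of infinitely wide, uncentered ReLU networks with $\gamma=1$.

### 3.3 Examples

**Small datasets.** The empirical measure of $n$ points has $c_\mu(1/2)\ge1/n$. Thus (L) requires $n\lambda\to\infty$, which means $n/d\to\infty$ for isotropic data.

**The activation matters.** Split $\mathbb R^d$ into two orthogonal subspaces of dimension $d/2$. Choose one at random and draw $x$ uniformly from its unit sphere. These data are isotropic and subgaussian, with $\lambda=1/d$, so tanh networks have a linear phase.

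Now let $y=\pm1$ indicate the subspace. This label is orthogonal to all affine functions, so under the squared loss $f_t^{\rm lin}=0$ for all $t$. It is also an eigenfunction of every kernel $\rho^j$, with eigenvalue $1/d$ for $j=2$. By Proposition 3.3, a ReLU network with a small enough learning rate learns it to any fixed accuracy in time $\eta t=O(d)$.

**The critical width depends on the tails.** Let $k\to\infty$ with $k=o(d)$. Let the first coordinate of $x$ be $\pm\sqrt{k/d}$ with total probability $1/k$, and zero otherwise. Let the other coordinates be uniform on the sphere of the remaining radius. Then $\lambda\asymp1/d$, and (2) holds exactly when $m/k\to\infty$. So every scale between $1$ and $d$ occurs as the critical width for first-layer training.

## 4 Extensions to Clustered Data and Test Data

### 4.1 Clustered Data

When (L) or (Q) fails, the network still has a simple description. Let $K_{\ge3}(\rho)=\sum_{j\ge3}a_j\rho^j$, and let $\bar r_t=\eta\sum_{s<t}r^K_s$ be the accumulated residual of the kernel model. Put

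$$p_t(x)=\int(a_0+a_1\rho+a_2\rho^2)\,\bar r_t(x')\,d\mu(x').$$

This is a polynomial of degree at most two, and it is linear when $\phi$ is odd.

**Theorem 4.1 (structure on arbitrary data).** *Let Assumptions 3.1 and 3.2 and condition (W) hold, and fix $\epsilon\in(0,1)$. There are at most $1/(\epsilon\lambda)$ cones $\{|\langle u_i,x\rangle|>\epsilon\}$, each of mass greater than $\epsilon\lambda$ and chosen independently of the task, with the following property. Let $S$ be the complement of their union. For every task and every $T$, with probability tending to one, for all $\eta t\le T/\lambda$,*

$$\|(f_t-p_t)\mathbf 1_S\|\le C\sqrt\epsilon,\qquad \Big\|f_t-p_t-\int_{|\rho|>\epsilon}K_{\ge3}(\rho)\,\bar r_t(x')\,d\mu(x')\Big\|\le C\epsilon,$$

*where $C$ does not depend on $\epsilon$.*

Thus a tanh network is linear away from $O(1/\lambda)$ clusters. Inside them, it adds a weighted sum of the residuals of strongly correlated examples.

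### 4.2 Test Data

Theorem 3.1 allows the loss to vanish on part of the space, so it also controls predictions on unseen inputs.

**Corollary 4.2 (finite samples).** *Let Assumptions 3.1 and 3.2 hold. Let $\mu$ satisfy (Q) and the moment bound of Corollary 3.2. Train the network and the linear model on $n$ independent samples from $\mu$, using any task for their empirical measure, with a nonrandom constant $C_0$. Suppose that either*

1. *$n\lambda/\log d\to\infty$, or*
2. *$\phi$ is odd, $\lambda$ and all eigenvalues of $\Sigma$ are $\Theta(1/d)$, and $n/d\to\infty$.*

*Then, uniformly over $\eta t\le T/\lambda$, the mean squared difference between $f_t$ and $f^{\rm lin}_t$ is $o_P(1)$, both on the sample and under $\mu$.*

By the first example of Section 3.3, the sample size in the second case is optimal.

## 5 Conclusion

For fully-connected networks of any depth, the linear phase is governed by the absence of clusters, by the tails of the data relative to the width, and, for activations such as ReLU, by concentration of quadratic forms.

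Our statements concern normalized inputs and an arbitrary constant multiple of the linear time scale. Under their stronger hypotheses, Hu et al. also obtain polynomial rates and an extra logarithmic factor in time. We have not treated convolutional networks or finite-width training with learning rates outside Assumption 3.2. It would be interesting to find the corresponding conditions on the data in those settings.

# Appendices

Appendix A bounds the kernels $\rho^j$, and Appendix B compares a nonlinear model with a kernel model. Appendices C and D prove the results of Sections 3 and 4.

## A Additional Notation and Lemmas

Let $R_j$ be the operator with kernel $\rho^j$. Let $P$ be the orthogonal projection onto functions of mean zero.

**Lemma A.1.** *For every $\epsilon>0$:*

1. *$\|R_{j+1}\|\le\|R_j\|\le\lambda$ for $j\ge1$.*
2. *$\|R_3\|\le\epsilon\lambda+c_\mu(\epsilon)$.*
3. *$\|PR_jP\|\ge\epsilon^{2j}c_\mu(\epsilon)-\lambda^2$ for $j\ge2$.*
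4. *$\|PR_2P\|=V_\mu$ and $\|R_2-(\operatorname{Tr}\Sigma^2)R_0\|\le V_\mu+2\sqrt{\lambda V_\mu}$.*

*The first two statements hold for any finite measure on the sphere whose second moment matrix has norm at most $\lambda$.*

*Proof.* Write $R_j=\Phi_j\Phi_j^*$, where $(\Phi_jA)(x)=\langle A,x^{\otimes j}\rangle$. If $A_1,\dots,A_d$ are the slices of a tensor $A$, then Cauchy–Schwarz gives

$$\langle A,x^{\otimes(j+1)}\rangle^2\le\sum_i\langle A_i,x^{\otimes j}\rangle^2 .$$

Together with $\|R_1\|=\|\Sigma\|$, this proves part 1.

For every $x$ we have $\int|\rho|^3d\mu(x')\le\epsilon\lambda+c_\mu(\epsilon)$. Schur's test proves part 2.

Next, $\|PR_jP\|=\sup_{\|A\|_F=1}\operatorname{Var}\langle A,x^{\otimes j}\rangle$. Taking $A=u^{\otimes j}$ and using $|\mathbb E\langle u,x\rangle^j|\le\lambda$ proves part 3.

Finally, $\Phi_2A=P\Phi_2A+\langle A,\Sigma\rangle$, where $\|P\Phi_2\|^2=V_\mu$ and $\|\Sigma\|_F^2\le\lambda$. Expanding $\Phi_2\Phi_2^*$ proves part 4. ∎

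The next lemma is an averaged form of Gebelein's maximal correlation inequality.

**Lemma A.2.** *Let $\pi$ be a finite measure, and let $v(x)$ be unit vectors with $\|\int vv^\top d\pi\|\le\lambda'$. Let $W$ be a standard Gaussian matrix with $m$ rows. For square-integrable $U$,*

$$\operatorname{Var}\Big(\int U(x,Wv(x))\,d\pi(x)\Big)\le\lambda'\int\operatorname{Var}U(x,\xi)\,d\pi(x).$$

*Proof.* Let $U_\alpha(x)$ be the coefficients of $U(x,\cdot)$ in the orthonormal Hermite basis of $\mathbb R^m$. By Mehler's formula, the left side equals

$$\sum_{\alpha\ne0}\iint U_\alpha(x)U_\alpha(x')\langle v(x),v(x')\rangle^{|\alpha|}\,d\pi(x)\,d\pi(x').$$

By the proof of Lemma A.1(1), each term is at most $\lambda'\int U_\alpha^2\,d\pi$. ∎

## B A General Comparison with a Kernel Model

The following lemma plays the role of the general comparison theorem of Hu et al. It replaces their spectral norm hypothesis by accuracy on the deterministic functions $r_s^K$. We consider a model with $f(\cdot;\theta_0)=0$ whose increments along line segments are the integrals of its Jacobian.

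**Lemma B.1.** *Given $A,T,C_0$, there are $R,C$ such that the following holds. Suppose that $\|K\|\le A^2\lambda$ and that $\|J(\theta)\|\le A\sqrt\lambda$ on $\mathcal B_R=\{\|\theta-\theta_0\|\le R/\sqrt\lambda\}$. Then for $\eta t\le T/\lambda$, we have $\theta_t\in\mathcal B_R$ and $\|r_t^K\|\le C$. If also $\|J(\theta)-J(\theta_0)\|\le\delta\sqrt\lambda$ on $\mathcal B_R$, then*

$$\|f_t-f^K_t\|\le C\delta+C\eta\sum_{s<t}\|(\Theta-K)r^K_s\| .$$

*Proof.* Put $C_1=C_0e^{C_0A^2T}$ and $R=AC_1T$. Note that $\|r_t\|\le C_0(1+\|f_t\|)$. We show by induction that

$$\theta_t\in\mathcal B_R,\qquad 1+\|f_t\|\le(1+C_0A^2\eta\lambda)^t .$$

Suppose this holds up to step $t$, and that $\eta(t+1)\le T/\lambda$. Then $\|r_s\|\le C_1$ for $s\le t$, so

$$\|\theta_{t+1}-\theta_0\|\le\eta(t+1)A\sqrt\lambda\,C_1\le R/\sqrt\lambda .$$

Let $\tilde J_t$ be the average of $J$ over the segment $[\theta_t,\theta_{t+1}]$. Then $f_{t+1}=f_t+\eta\tilde J_tJ(\theta_t)^*r_t$, which completes the induction. The same estimate gives $\|r^K_t\|\le C_1$, using only the bound on $\|K\|$.

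For $e_t=f_t-f_t^K$, subtracting the two recursions gives

$$\|e_{t+1}\|\le(1+C_0A^2\eta\lambda)\|e_t\|+2AC_1\delta\eta\lambda+\eta\|(\Theta-K)r_t^K\| .$$

Iterating proves the last claim. ∎

The same recursion shows that two kernels $K,K'$ of norm $O(\lambda)$ satisfy

$$\max_{\eta t\le T/\lambda}\|f^K_t-f^{K'}_t\|\lesssim\|K-K'\|/\lambda. \tag{3}$$

## C Omitted Details in Section 3

### C.1 Formulae for the Jacobian and the NTK

Define the backward vectors by

$$g_{L+1}=1,\qquad b_l=W_{l+1}^\top g_{l+1}/\sqrt m,\qquad g_l=\phi'(z_l)\odot b_l .$$

We use the parameters $\theta=(W_1,\gamma^{-1/2}W_2,\dots,\gamma^{-1/2}W_{L+1})$ with the Euclidean norm, or $\theta=W_1$ if $\gamma=0$. In these parameters training is GD with rate $\eta$, and

$$(J\Delta)(x)=g_1^\top\Delta_1x+\sqrt{\gamma/m}\,\sum_{l\ge2}g_l^\top\Delta_lh_{l-1}.$$

Increments of the network along segments are integrals of $J$, even when $\phi$ has kinks. Indeed, each preactivation is Lipschitz along the segment, so its derivative vanishes almost everywhere on the set where it equals a kink.

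Let primes denote quantities computed at $x'$. Put $B_l=\langle g_l,g_l'\rangle$ and $H_l=\langle h_l,h_l'\rangle/m$. At initialization,

$$\Theta(x,x')=\rho B_1+\gamma\sum_{l\ge2}B_lH_{l-1}.$$

The law of $(B_l,H_l)$ depends only on $m$ and $\rho$. We use the standard pointwise limit.

**Fact C.1** (Yang, 2020). *If $\phi$ and $\phi'$ are polynomially bounded, then for each fixed $\rho\in[-1,1]$ we have $B_l\to\beta_l(\rho)$ and $H_l\to\kappa_l(\rho)$ in probability as $m\to\infty$.*

### C.2 A Single Input

Quantities without an argument $\theta$ are evaluated at initialization. Fix $x$. Then $z_l=s_l\xi_l$, where $s_1=1$, $s_{l+1}=\|h_l\|/\sqrt m$, and the $\xi_l$ are independent standard Gaussian vectors. We have

$$|s_{l+1}-\sqrt{q_{l+1}}|\lesssim|s_l-\sqrt{q_l}|\,\frac{\|\xi_l\|}{\sqrt m}+\Big|\frac1m\sum_i\phi(\sqrt{q_l}\,\xi_{l,i})^2-q_{l+1}\Big| .$$

Induction and Bernstein's inequality give, for each fixed $\epsilon>0$,

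$$\mathbb E(s_l-\sqrt{q_l})^2\lesssim1/m,\qquad\Pr(|s_l-\sqrt{q_l}|>\epsilon)\le e^{-\Omega(m)}. \tag{4}$$

The next lemma is a qualitative form of the perturbation bounds used in lazy training (Allen-Zhu et al., 2019).

**Lemma C.2.** *For every $\delta>0$ there is $\epsilon>0$ such that, for each $x$, the following holds with probability $1-e^{-\Omega(m)}$. For all $l$ we have $\|h_l\|\lesssim\sqrt m$ and $\|g_l(\theta)-g_l\|\le\delta$, simultaneously for all $\theta$ satisfying*

$$\|z_1(\theta)-z_1\|\le\epsilon\sqrt m,\qquad\|W_k(\theta)-W_k\|\le\epsilon\sqrt m\quad(k\ge2).$$

*Proof.* We discard events of probability $e^{-\Omega(m)}$ throughout. We may then assume that $\|W_k\|\le3\sqrt m$ for $k\ge2$ and that $|s_l-\sqrt{q_l}|\le\sqrt\epsilon$. For small $\epsilon$, this gives $\|h_l\|\asymp\sqrt m$ and $\|g_l\|,\|b_l\|=O(1)$.

Let $\Pi$ be the projection onto $h_l$. Given the forward pass and the other layers, $W_{l+1}(I-\Pi)$ is still Gaussian, while $g_{l+1}$ is determined. Hence

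$$b_l=\Pi b_l+\|g_{l+1}\|\,(I-\Pi)\tilde\xi_l/\sqrt m$$

for a standard Gaussian vector $\tilde\xi_l$ independent of $\xi_l$. We may assume $\|\tilde\xi_l\|\le2\sqrt m$. Since $|(\Pi v)_i|\le\|v\|\,|h_{l,i}|/\|h_l\|$, it follows that

$$\sqrt m\,|b_{l,i}|\lesssim w_i:=1+|\xi_{l,i}|+|\tilde\xi_{l,i}| .$$

For $\theta$ as in the statement, forward induction gives $\|z_l(\theta)-z_l\|\lesssim\epsilon\sqrt m$. So only $O(\epsilon m)$ coordinates of $z_l$ move by more than $\sqrt\epsilon$. Let $\omega_\epsilon(s)$ be the oscillation of $\phi'$ on the interval with center $\sqrt{q_l}\,s$ and radius $\sqrt\epsilon(1+|s|)$. Separating the two kinds of coordinates,

$$\big\|\big(\phi'(z_l(\theta))-\phi'(z_l)\big)\odot b_l\big\|^2\lesssim\sqrt\epsilon+\frac1m\sum_iw_i^2\Big(\omega_\epsilon(\xi_{l,i})^2+\mathbf 1\{w_i^2>\epsilon^{-1/2}\}\Big).$$

The summands are i.i.d. and subexponential, and their mean tends to zero with $\epsilon$ by dominated convergence. By Bernstein's inequality, the right side is below any prescribed positive constant when $\epsilon$ is small.

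Finally,

$$\|g_l(\theta)-g_l\|\lesssim\|g_{l+1}(\theta)-g_{l+1}\|+\epsilon+\big\|\big(\phi'(z_l(\theta))-\phi'(z_l)\big)\odot b_l\big\|,$$

and backward induction finishes the proof. ∎

### C.3 The Jacobian Near Initialization

Given the upper layers, $h_l$ and $g_l$ are functions of the first preactivation. We write $h_l(\xi)$ and $g_l(\xi)$ for their values at $z_1=\xi$.

**Lemma C.3.** *If $\phi$ is centered, then*

$$\|\mathbb E_\mu h_lh_l^\top\|=O_P(1+m\lambda),\qquad\|\mathbb E_\xi h_l(\xi)h_l(\xi)^\top\|=O_P(1).$$

*Proof.* Let $v$ be a vector-valued function on a probability space with measure $\pi$, and let $\Lambda=\|\mathbb E_\pi vv^\top\|$. Let $h=\phi(Wv)$ for an independent standard Gaussian matrix $W$, and put $\bar\phi=\mathbb E_Z\phi(\|v\|Z)$. For a unit vector $a\in\mathbb R^m$, consider

$$N(a)=\|\langle a,h-\bar\phi\mathbf 1\rangle\|_{L^2(\pi)} .$$

Independence of the rows gives $\mathbb E_WN(a)^2\lesssim\mathbb E_\pi\|v\|^2$. Also, $N(a)$ is $O(\sqrt\Lambda)$-Lipschitz in $W$. Apply Gaussian concentration on a $\frac12$-net of the unit sphere of size $5^m$. With probability $1-e^{-m}$,

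$$\|\mathbb E_\pi hh^\top\|\lesssim\mathbb E_\pi\|v\|^2+m\Lambda+m\,\mathbb E_\pi\bar\phi^2 .$$

For $v=h_{l-1}/\sqrt m$, centering gives $|\bar\phi|\lesssim|s_l-\sqrt{q_l}|$. By (4), the first and third terms are then $O_P(1)$.

Both claims follow by induction on $l$. The first starts from $v=x$, where $\bar\phi=0$ and $\Lambda\le\lambda$. The second starts from $\mathbb E\phi(\xi)\phi(\xi)^\top=q_2I$. ∎

**Lemma C.4.** *There is a random variable $A=O_P(1)$ such that, for each fixed $R$,*

$$\sup_{\theta\in\mathcal B_R}\|J(\theta)\|\le(A+o_P(1))\sqrt\lambda .$$

*Under (W), also $\sup_{\theta\in\mathcal B_R}\|J(\theta)-J(\theta_0)\|=o_P(\sqrt\lambda)$.*

*Proof.* We repeatedly use the following bound:

$$\Delta\mapsto a(x)^\top\Delta v(x)\quad\text{has norm at most}\quad\sup_x\|a(x)\|\cdot\|\mathbb E_\mu vv^\top\|^{1/2}. \tag{5}$$

We also have

$$\frac\gamma m\|\mathbb E_\mu h_lh_l^\top\|=O_P(\lambda). \tag{6}$$

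In case (i), this follows by bounding the norm by the trace. In case (ii), it follows from Lemma C.3.

Let $\theta\in\mathcal B_R$. For $l\ge2$,

$$\|W_l(\theta)-W_l\|_F\le R\sqrt{\gamma/\lambda}=o(\sqrt m).$$

So with probability tending to one, $\|g_l(\theta)\|=O(1)$ for all $x$, with a constant independent of $R$. Moreover $\mathbb E_\mu\|z_1(\theta)-z_1\|^2\le R^2$, and

$$\mathbb E_\mu\|z_{l+1}(\theta)-z_{l+1}\|^2\lesssim\mathbb E_\mu\|z_l(\theta)-z_l\|^2+\frac{R^2\gamma}{\lambda m}\|\mathbb E_\mu h_lh_l^\top\| .$$

By (6), all these quantities are $O_P(1)$, uniformly on $\mathcal B_R$. Replacing $h_l(\theta)$ by $h_l$ in $J(\theta)$ therefore costs $O_P(\sqrt{\gamma/m})=o_P(\sqrt\lambda)$ in operator norm. The first claim now follows from (5) and (6).

It remains to replace $g_l(\theta)$ by $g_l$. Fix $\delta$, and take $\epsilon$ from Lemma C.2. Let $S_0$ be the set of inputs at which the conclusion of that lemma fails, and let

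$$S=S_0\cup\{x:\|z_1(\theta)-z_1\|>\epsilon\sqrt m\}.$$

Outside $S$, the replacement costs $\delta\cdot O_P(\sqrt\lambda)$, by (5) and (6).

By Fubini and Cauchy–Schwarz, $\mathbb E_\mu[\mathbf 1_{S_0}(1+\|h_l\|^2/m)]$ has expectation $e^{-\Omega(m)}$. Markov's inequality gives $\mu(S\setminus S_0)\le R^2/(\epsilon^2m)$. Hence, with probability tending to one and uniformly in $\theta$,

$$\mu(S)\lesssim1/m,\qquad\frac\gamma m\,\mathbb E_\mu[\mathbf 1_S\|h_l\|^2]\lesssim\frac\gamma m=o(\lambda).$$

The second bound handles the upper layers on $S$. For the first layer, (W) gives, for every $\epsilon'>0$,

$$\|\mathbb E_\mu\mathbf 1_Sxx^\top\|\le\epsilon'm\lambda\,\mu(S)+o(\lambda).$$

This norm is therefore $o(\lambda)$. By (5), the cost on $S$ is $o_P(\sqrt\lambda)$. Since $\delta$ is arbitrary, the second claim follows. ∎

### C.4 The NTK at Initialization

Fix $M$. Let $G$ be the event that $\|W_l\|\le3\sqrt m$ for $l\ge2$ and, in case (ii), that $\|\mathbb E_\xi h_l(\xi)h_l(\xi)^\top\|\le M$ for $l\le L$. This event depends only on the upper layers. By Lemma C.3, $\liminf\Pr(G)$ tends to one as $M\to\infty$.

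On $G$, the maps $h_l(\cdot)$ are $O(1)$-Lipschitz, $\|h_l(\xi)\|\lesssim\sqrt m+\|\xi\|$, and $\|g_l(\xi)\|=O(1)$. Write $|X|_p=(\mathbb E\,\mathbf 1_G|X|^p)^{1/p}$. Constants below may depend on $M$.

**Proposition C.5.** *For every $\mu$, without any of the conditions (L), (Q) or (W),*

$$\sup_{\|r\|\le1}\mathbb E\big[\mathbf 1_G\|(\Theta-K)r\|^2\big]=o(\lambda^2).$$

*Proof.* **Step 1: uniform entrywise convergence.** We claim that

$$\delta_m:=\sup_{\rho\in[-1,1]}\max_l\big(|B_l-\beta_l(\rho)|_4+|H_l-\kappa_l(\rho)|_4\big)\to0 .$$

By compactness, it suffices to consider a sequence $\rho_m\to\rho$. Realize it by inputs $x$ and $x_m'\to x'$ in a fixed plane, so that $\|W_1(x_m'-x')\|=o_P(\sqrt m)$. By Lemma C.2 and the Lipschitz property of $h_l$, replacing $x_m'$ by $x'$ changes $B_l$ and $H_l$ by $o_P(1)$. Fact C.1 and continuity of $\beta_l,\kappa_l$ then give convergence in probability. All moments are bounded on $G$, and the claim follows.

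In case (i), the upper layers contribute to $\Theta-K$ an operator whose squared Hilbert–Schmidt norm has mean $O(\gamma^2\delta_m^2)=o(\lambda^2)$ on $G$. We may therefore assume that $\gamma=0$ or that case (ii) holds.

Split $((\Theta-K)r)(x)=Y_{\rm near}(x)+Y_{\rm far}(x)$ according to whether $|\rho|>\frac12$ or $|\rho|\le\frac12$.

**Step 2: near pairs.** For each $x$, the set $\{x':|\rho|>\frac12\}$ has mass at most $4\lambda$. By Cauchy–Schwarz,

$$|Y_{\rm near}(x)|_2^2\lesssim\lambda\delta_m^2\int_{|\rho|>1/2}r(x')^2\,d\mu(x').$$

Integrating over $x$ gives $O(\lambda^2\delta_m^2)$.

**Step 3: fluctuations of the far part.** Fix $x$. Let $\mathcal F$ be generated by $z=W_1x$ and the upper layers. Write

$$x'=\rho x+\sqrt{1-\rho^2}\,v(x'),$$

where $v(x')$ is a unit vector orthogonal to $x$. The restriction of $W_1$ to $x^\perp$ is independent of $\mathcal F$, and $\|\int_{|\rho|\le1/2}vv^\top d\mu\|\le\frac43\lambda$. Lemma A.2 gives

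$$\operatorname{Var}(Y_{\rm far}(x)\mid\mathcal F)\le\tfrac43\lambda\int_{|\rho|\le1/2}r(x')^2\operatorname{Var}(\Theta(x,x')\mid\mathcal F)\,d\mu(x'). \tag{7}$$

The term $\rho B_1$ has expected conditional variance at most $\rho^2\delta_m^2$ on $G$.

For the upper layers in case (ii), we have, conditionally on $\mathcal F$,

$$H_l=\big\langle h_l(z),\,h_l(\rho z+\sqrt{1-\rho^2}\,\xi)\big\rangle/m .$$

This is $O(\|h_l(z)\|/m)$-Lipschitz in $\xi$, so $|H_l-\mathbb E[H_l\mid\mathcal F]|_4\lesssim m^{-1/2}$. Since $\|\mathbb E_\xi h_l(\xi)\|\le\sqrt M$ on $G$, we also have

$$\big\|\mathbb E_\xi h_l(\rho z+\sqrt{1-\rho^2}\,\xi)\big\|\lesssim1+|\rho|(\|z\|+\sqrt m).$$

Hence $|H_l|_4\lesssim|\rho|+m^{-1/2}$. Writing $B_lH_{l-1}=(B_l-\beta_l)H_{l-1}+\beta_lH_{l-1}$, we conclude that

$$\mathbb E\big[\mathbf 1_G\operatorname{Var}(\Theta(x,x')\mid\mathcal F)\big]\lesssim\delta_m^2\rho^2+\gamma^2/m .$$

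Now integrate (7) over $x$, using $\int\rho^2d\mu(x)\le\lambda$. The result is $O(\lambda^2\delta_m^2+\lambda\gamma^2/m)=o(\lambda^2)$.

**Step 4: the conditional mean of the far part.** Let

$$\Psi(z)=\big(g_l(z)h_{l-1}(z)^\top/\sqrt m\big)_{l\ge2}.$$

Let a superscript $(j)$ denote the Hermite component of degree $j$ in $z$, with $g_1^{(-1)}=0$. By Mehler's formula,

$$\mathbb E[\Theta(x,x')\mid\mathcal F]-K(\rho)=\sum_{j\ge0}D_j\rho^j,\qquad D_j=\langle g_1(z),g_1^{(j-1)}(z)\rangle+\gamma\langle\Psi(z),\Psi^{(j)}(z)\rangle-a_j .$$

The law of $D_j$ does not depend on $x$.

Gaussian hypercontractivity bounds the $L^4$ norm of a polynomial of degree $j$ by $3^{j/2}$ times its $L^2$ norm. By Minkowski's inequality, this also holds for vector-valued polynomials. Thus $|D_j|_2\lesssim3^{j/2}$, uniformly in $j$. By Step 1 and Jensen's inequality, $|\sum_jD_j\rho^j|_2\lesssim\delta_m$ for $|\rho|\le\frac12$.

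It follows that $|D_j|_2\to0$ for each $j$. Indeed, suppose this holds for all smaller indices. Then $\rho^j\limsup|D_j|_2\le C_j\rho^{j+1}$ for every $\rho\in(0,\frac12]$, and we let $\rho\to0$. Since $\sqrt3<2$, dominated convergence gives

$$\sum_j2^{-j}|D_j|_2\to0. \tag{8}$$

The constant term needs a sharper bound. It vanishes if $\gamma=0$. In case (ii), $a_0=0$, and (5) gives

$$\mathbb E_\xi\langle\Psi(\xi),\Delta\rangle^2\lesssim\|\Delta\|^2/m\quad\text{on }G .$$

Take $\Delta=\Psi^{(0)}=\mathbb E_\xi\Psi(\xi)$. By Jensen's inequality, this first yields $\|\Psi^{(0)}\|^2\lesssim1/m$. A second application yields $|D_0|_2\lesssim\gamma/m=o(\lambda)$.

Finally, $\mathbb E[Y_{\rm far}(x)\mid\mathcal F]=\sum_jD_ju_j(x)$, where

$$u_j(x)=\int_{|\rho|\le1/2}\rho^jr(x')\,d\mu(x').$$

These deterministic functions satisfy

$$|u_0|\le1,\qquad|u_1|\le|R_1r|+2R_2|r|,\qquad|u_j|\le2^{2-j}R_2|r|\quad(j\ge2).$$

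By Lemma A.1(1) and (8), the $L^2$ norm of the conditional mean, over $x$ and on $G$, is at most

$$|D_0|_2+3\lambda|D_1|_2+4\lambda\sum_{j\ge2}2^{-j}|D_j|_2=o(\lambda).$$

Steps 2–4 are uniform in $r$, and together they prove the proposition. ∎

### C.5 Proof of Proposition 3.3

By Lemma A.1(1), $\|K\|\le a_0+K(1)\lambda=O(\lambda)$. Fix a failure probability. Choose $M$ and a deterministic $A$ so large that, up to this probability and for large $d$, the event $G$ and the norm hypotheses of Lemma B.1 hold. This is possible because the constant in Lemma C.4 does not depend on $R$. By the same lemma, we may take $\delta=o_P(1)$.

The functions $r_s^K$ are deterministic and bounded in norm. Proposition C.5 therefore gives

$$\mathbb E\Big[\mathbf 1_G\,\eta\sum_{s:\ \eta(s+1)\le T/\lambda}\|(\Theta-K)r^K_s\|\Big]\le\frac T\lambda\cdot o(\lambda)\to0 .$$

Lemma B.1 and Markov's inequality finish the proof. ∎

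### C.6 Proof of Proposition 3.4 and Remark 3.5

**Sufficiency.** By Lemma A.1, for every $\epsilon>0$,

$$\|K-K^{\rm lin}\|\le a_2\big(V_\mu+2\sqrt{\lambda V_\mu}\big)+K(1)\big(\epsilon\lambda+c_\mu(\epsilon)\big).$$

Under (L) and (Q), the left side is therefore $o(\lambda)$, and (3) applies.

**Necessity.** We have

$$P(K-K^{\rm lin})P=\sum_{j\ge2}a_jPR_jP,$$

a sum of positive semidefinite operators, and $a_j\gtrsim1$ for some fixed $j\ge2$. Suppose (L) or (Q) fails. By Lemma A.1(3) or (4), along a subsequence there are mean-zero functions $y$ of unit norm and a constant $c>0$ such that

$$\langle y,(K-K^{\rm lin})y\rangle\ge c\lambda .$$

Train with the squared loss and labels $y$. Let $t=\lceil\tau/(\eta\lambda)\rceil$ for a small constant $\tau$, so that $\tau\le\eta\lambda t=O(1)$. For $s<t$,

$$f_s^K=\eta\sum_{k<s}(I-\eta K)^kKy .$$

The powers in this sum have bounded norm, and $\|Ky\|\lesssim\lambda$. Hence $\|f^K_s\|\lesssim\tau$, and

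$$\langle y,f_t^K\rangle=\eta t\langle y,Ky\rangle-\eta\sum_{s<t}\langle Ky,f_s^K\rangle=\eta t\big(\langle y,Ky\rangle+O(\tau\lambda)\big). \tag{9}$$

The same holds for $K^{\rm lin}$. For small $\tau$, we obtain $\langle y,f^K_t-f^{\rm lin}_t\rangle\ge c\tau/2$.

**The case of Remark 3.5.** Here $I-\eta K$ and $I-\eta K^{\rm lin}$ are contractions. Telescoping gives

$$\|(I-\eta K)^t-(I-\eta K^{\rm lin})^t\|\le\eta t\,\|K-K^{\rm lin}\|,$$

which replaces (3). The proof of necessity is unchanged, since $R_0y=0$. ∎

### C.7 Proof of Theorem 3.1

Part 1 follows from Propositions 3.3 and 3.4.

For part 2, suppose (W) fails. Along a subsequence, there are constants $\epsilon,c>0$ and unit vectors $u$ such that the set $S=\{\langle u,x\rangle^2>\epsilon m\lambda\}$ satisfies

$$\mathbb E_\mu[\langle u,x\rangle^2\mathbf 1_S]\ge c\lambda .$$

By Markov's inequality, $\mu(S)\le1/(\epsilon m)$. Put $w=\langle u,x\rangle\mathbf 1_S/\sqrt\lambda$. Then $\|w\|\le1$ and

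$$\langle w,K^{\rm lin}w\rangle\ge a_1\big(\mathbb E_\mu[w\langle u,x\rangle]\big)^2\ge a_1c^2\lambda .$$

Use the squared loss with labels $Nw$, for a constant $N$. Since $\|K^{\rm lin}\|\lesssim\lambda$, the calculation (9) applies to $w$. As $a_1\gtrsim1$, it gives

$$\langle w,f_t^{\rm lin}\rangle\ge c'N$$

at a time $\eta t=O(1/\lambda)$, where $c'>0$ does not depend on $N$.

The first claims of Lemmas C.4 and B.1 do not use (W). They show that, with probability at least $0.9$ for large $d$, the iterates stay in $\mathcal B_R$ for some constant $R$, and hence $\|W_{L+1}(\theta_t)\|\le4\sqrt m$. On this event, $|f_t|\le8\sqrt m\,\|\phi\|_\infty$ everywhere, so

$$\langle w,f_t\rangle\le8\|\phi\|_\infty\sqrt{m\,\mu(S)}\le8\|\phi\|_\infty/\sqrt\epsilon .$$

For large $N$, the last two displays rule out a linear phase.

For tanh and erf, (Q) is vacuous. Since $\langle u,x\rangle^2\le1$, condition (L) is equivalent to (2) with threshold $\epsilon$ in place of $\epsilon\min(1,m\lambda)$. Therefore (L) and (W) together are equivalent to (2). ∎

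## D Omitted Details in Section 4

*Proof of Theorem 4.1.* By Proposition 3.3, it suffices to treat $f_t^K$. We have

$$f_t^K=p_t+K_{\ge3}\bar r_t,\qquad\|\bar r_t\|\lesssim1/\lambda .$$

On $\{|\rho|\le\epsilon\}$ we have $|K_{\ge3}(\rho)|\le K(1)\epsilon\rho^2$. By Schur's test, this part of the kernel has norm $O(\epsilon\lambda)$. This proves the second inequality.

For the first inequality, start with $S$ equal to the whole sphere. As long as some cone $\{|\langle u,x\rangle|>\epsilon\}$ meets $S$ in mass greater than $\epsilon\lambda$, remove it from $S$. The process stops after at most $1/(\epsilon\lambda)$ steps.

Apply Lemma A.1(1) and (2) to the restriction of $\mu$ to $S$. This gives $\|\mathbf 1_SK_{\ge3}\mathbf 1_S\|\lesssim\epsilon\lambda$. Since $K_{\ge3}$ is positive semidefinite,

$$\|\mathbf 1_SK_{\ge3}\|\le\|\mathbf 1_SK_{\ge3}\mathbf 1_S\|^{1/2}\,\|K_{\ge3}\|^{1/2}\lesssim\sqrt\epsilon\,\lambda .$$

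Applying this operator to $\bar r_t$ proves the first inequality. ∎

*Proof of Corollary 4.2.* Let $\mu_n$ be the empirical measure, with second moment matrix $\Sigma_n$, and let $\bar\mu=(\mu+\mu_n)/2$. Multiplying the training loss by $d\mu_n/d\bar\mu\le2$ turns it into a task for $\bar\mu$ with the same GD iterates. It therefore suffices to verify the hypotheses of Theorem 3.1 for $\bar\mu$, with $2\lambda$ in place of $\lambda$. Verifying them in probability is enough, by passing to almost surely convergent subsequences.

**Second moments.** We claim that $\|\Sigma_n-\Sigma\|=o_P(\lambda)$. In case 1, the matrix Bernstein inequality (Tropp, 2015) gives

$$\mathbb E\|\Sigma_n-\Sigma\|\lesssim\sqrt{\frac{\lambda\log d}{n}}+\frac{\log d}{n} .$$

In case 2 we use the following consequence of the main theorem of Tikhomirov (2018). Let $X\in\mathbb R^d$ be centered and isotropic, with $\|X\|^2=O(d)$ and $\sup_{\|u\|=1}\mathbb E|\langle u,X\rangle|^p=O(1)$ for some $p>2$. If $n/d\to\infty$, then the sample covariance of $n$ copies of $X$ converges to the identity in operator norm, in probability. We apply this to $X=\pm\Sigma^{-1/2}x$, with an independent random sign.

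The claim also shows that the value of $\operatorname{Tr}\Sigma^2$ changes by $o_P(\lambda)$ when $\mu$ is replaced by $\mu_n$ or $\bar\mu$. By (3), it does not matter which of these measures defines the linear model.

**Conditions (L) and (W).** Fix $A>0$ and let $s_u=\langle u,x\rangle/\sqrt\lambda$. The function $\min(s^2,A)$ is $2\sqrt A$-Lipschitz. Symmetrization and contraction give

$$\mathbb E\sup_{\|u\|=1}\big|(\mathbb E_{\mu_n}-\mathbb E_\mu)\min(s_u^2,A)\big|\lesssim\sqrt{\frac{A}{n\lambda}}\to0 .$$

Subtracting from the second moments and using the moment bound, we obtain

$$\sup_{\|u\|=1}\mathbb E_{\bar\mu}(s_u^2-A)_+\lesssim A^{1-p/2}+o_P(1).$$

Now $s^2\mathbf 1\{s^2>2A\}\le2(s^2-A)_+$, the constant $A$ is arbitrary, and $\min(m,1/\lambda)\to\infty$. Hence (2) holds for $\bar\mu$, and so do (L) and (W).

**Condition (Q).** This is vacuous in case 2. In case 1, the vectors $xx^\top-\Sigma\in\mathbb R^{d^2}$ have squared norm at most $2$, and their second moment matrix under $\mu$ has norm $V_\mu$. The matrix Chernoff inequality (Tropp, 2015) gives

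$$\mathbb EV_{\bar\mu}\lesssim V_\mu+\frac{\log d}{n}.$$

Thus $a_2V_{\bar\mu}=o_P(\lambda)$. ∎
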